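\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title[Bergman point processes on arbitrary domains]{Large deviations of Bergman determinantal point processes with locally bounded weights on arbitrary domains in Stein manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega$ be any domain in $\C^n$ or in a Stein manifold, and let $\phi$ be any locally bounded Borel function on $\Omega$. Let $\Lambda_k$ be the determinantal point process of the Bergman space of holomorphic $n$-forms with weight $e^{-k\phi}$. We prove that its scaled cumulant generating function converges for every bounded Borel test function with compact support. The limit is the Monge--Amp\`ere energy along a path of plurisubharmonic envelopes on the envelope of holomorphy of $\Omega$. No pseudoconvexity, positivity, continuity or growth condition is needed. We deduce a large deviation principle for $k^{-n}\Lambda_k$ and the logarithmic asymptotics of the hole probability of every relatively compact Borel set.
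\end{abstract}

\maketitle

\section{Introduction}
In \cite{Eum24}, Eum obtained an infinite rank version of the limit theorem of Berman--Boucksom \cite{BB10,Ber14} for determinantal point processes (DPPs) with Bergman kernels.

To state it, let $\Omega\subset\C^n$ be a bounded pseudoconvex domain and $\phi$ a smooth strictly plurisubharmonic (psh) function. Let $\Lambda_k$ be the DPP of the Bergman space with weight $e^{-k\phi}$. If $u\in C_c^\infty(\Omega)$ is \emph{admissible}, meaning that $\phi+u$ is still strictly psh, then
\begin{equation}\label{old}
\lim_{k\to\infty}\frac{1}{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]=-E(\phi+u,\phi),
\end{equation}
where
\begin{equation}\label{energy}
E(a,b)=\frac{1}{(n+1)!}\sum_{j=0}^n\int(a-b)(dd^ca)^j\wedge(dd^cb)^{n-j}.
\end{equation}
Eum suggested that for other $u$ one should replace $\phi+u$ by its psh envelope $P(\phi+u)$. The obstacle is that $P(\phi+u)-\phi$ can be discontinuous and can have noncompact support. Recently \cite{Eum26} he carried this out for all $u\in C_c^\infty$ on a Stein manifold, and proved a large deviation principle. There $\phi\geq1$ is a smooth strictly psh exhaustion function with $i\partial\phi\wedge\bar\partial\phi\leq C\phi\,i\partial\bar\partial\phi$. This condition forces $P(\phi+u)-\phi$ to be $C^{1,1}$ with compact support. It excludes, for instance, $\phi=1+|z|^2$ on the unit ball.

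In this paper we remove these hypotheses. Let $\Omega$ be any domain in a Stein manifold, $\phi$ any locally bounded Borel function, and $u$ any bounded Borel function with compact support. Let $\psi_t=P(\phi+tu)$ be the largest psh function on the envelope of holomorphy $X$ of $\Omega$ that lies below $\phi+tu$ almost everywhere on $\Omega$. Our main result (Theorem \ref{main}) is
\begin{equation}\label{new}
\lim_{k\to\infty}\frac{1}{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]=-\int_0^1dt\int_{\supp u}\dot\psi_t\,\frac{(dd^c\psi_t)^n}{n!}.
\end{equation}
The product is the non-pluripolar one, and for continuous $u$ the derivative $\dot\psi_t$ can be replaced by $u$. The right-hand side takes the predicted form $-E(P(\phi+u),P\phi)$ when $P\phi$ is locally bounded and either $X$ is hyperconvex, or $P\phi$ tends to $+\infty$ at infinity, or the $\psi_t$ agree outside a compact set (Theorem \ref{closed}). These cases include the settings of both \cite{Eum24} and \cite{Eum26}. For all $\Omega$ and $\phi$ as above, we obtain a large deviation principle (Corollary \ref{ldp}) and the exponent of the hole probability of every relatively compact Borel set (Corollary \ref{hole}).

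As in \cite{BB10,Eum24}, we differentiate in $t$ and are led to Bergman measures. Pointwise kernel asymptotics are not available in our generality. We instead prove convergence of the Bergman measures (Theorem \ref{conv}) by counting holomorphic functions concentrated on a given set, a method used for Fock spaces in \cite{Lin01}. The count is first made for polynomials, using a theorem of Berman--Freixas i Montplet \cite{BF14}. Taylor truncation transfers the upper bound to $\Omega$. For the lower bound we solve a $\bar\partial$-equation whose cutoff is a function of a difference $v$ of two envelopes. Adding $v^2$ to the weight supplies all the positivity that this equation needs, in the spirit of Donnelly--Fefferman \cite{DF83}. This is why neither strict positivity nor control at infinity is required.

On compact manifolds, Bergman measures of non-positive or non-smooth weights are studied in \cite{Ber09,BD26}. Envelopes defined by almost everywhere inequalities were introduced in \cite{GLZ19}, and Finski \cite{Fin25} applied them to Toeplitz operators and volumes of $L^2$-balls on projective manifolds. The case $\phi=0$ is related to Kolmogorov's problem on widths and entropy; see \cite{BN22,Fin26}. For hole probabilities of the Ginibre ensemble in sufficiently regular open sets, see \cite{AR17}.

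\section{Determinantal point process}
Let $\mu$ be a Radon measure on a locally compact Polish space. Let $H\subset L^2(\mu)$ be a closed subspace whose orthogonal projection $\Pi$ is locally trace class. Its kernel is $K(x,y)=\sum_je_j(x)\overline{e_j(y)}$, where $(e_j)$ is an orthonormal basis of $H$. By \cite{Mac75,Sos00} there is a point process $\Lambda$, unique in law, with correlation functions $\det[K(x_i,x_j)]$ with respect to $\mu$. We call it the DPP of $H$. If $H=\{0\}$, it has no points.

For a bounded Borel function $g$, let $T_gf=\Pi(gf)$ be the Toeplitz operator on $H$. If $g$ has compact support, the trace norm of $T_g$ is at most $\int|g(x)|K(x,x)d\mu(x)$, and
\begin{equation}\label{fred}
\mathbb{E}\Big[\prod_{x\in\Lambda}(1+g(x))\Big]=\det[I+T_g];
\end{equation}
see \cite{Sos00,ST03}. By a \emph{test function} we mean a real bounded Borel function with compact support. For a test function $u$, regard $H$ as a subspace of $L^2(e^{-u}\mu)$. Let $K_u$ be its kernel and $\mathbb{E}_u$ the expectation for its DPP. The first formula below is the one derived in \cite{Eum24} for smooth data.

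\begin{proposition}\label{jacobi}
For test functions $u,u'$ we have
\begin{align}
\frac{d}{dt}\log\mathbb{E}\left[e^{-t\langle u,\Lambda\rangle}\right]&=-\int u(x)K_{tu}(x,x)e^{-tu(x)}d\mu(x),\label{deriv}\\
\mathbb{E}\left[e^{-\langle u+u',\Lambda\rangle}\right]&=\mathbb{E}\left[e^{-\langle u,\Lambda\rangle}\right]\mathbb{E}_u\left[e^{-\langle u',\Lambda\rangle}\right].\label{mult}
\end{align}
\end{proposition}
\begin{proof}
The operator $S_t=T_{e^{-tu}}$ is positive and invertible, and $\langle S_t\,\cdot,\cdot\rangle$ is the inner product of $L^2(e^{-tu}\mu)$ on $H$. So the vectors $f_j=S_t^{-1/2}e_j$ form an orthonormal basis for that product. The map $t\mapsto S_t-I$ is differentiable in trace norm. By Jacobi's formula \cite[Corollary 5.2]{Sim05},
\[
\frac{d}{dt}\log\det S_t=\tr\big(S_t^{-1/2}\dot S_tS_t^{-1/2}\big)=-\sum_j\int u|f_j|^2e^{-tu}d\mu .
\]
With \eqref{fred} this gives \eqref{deriv}. The Toeplitz operator with symbol $e^{-u'}$ relative to $e^{-u}\mu$ is $T_{e^{-u}}^{-1}T_{e^{-u-u'}}$. Hence \eqref{mult} follows from the multiplicativity of the determinant.
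\end{proof}

\section{Plurisubharmonic Envelope}
We put $dd^c=\frac{i}{2\pi}\partial\bar\partial$ and $\MA(\psi)=(dd^c\psi)^n/n!$. We use the Bedford--Taylor theory of locally bounded psh functions \cite{BT82,GZ17}, including the locality of their products in the plurifine topology \cite{BT87}. For an unbounded psh function, $\MA(\psi)$ denotes the Borel measure that has no mass on $\{\psi=-\infty\}$ and equals $\MA(\max(\psi,-c))$ on $\{\psi>-c\}$ for each $c$. If $\psi\equiv-\infty$ we put $\MA(\psi)=0$. Unless another measure is named, ``a.e.'' refers to Lebesgue measure $\lambda$ in charts.

Let $\cQ$ be the class of functions that are locally differences of two bounded psh functions, and $\cQ_c$ the subclass with compact support. The class $\cQ$ contains the smooth functions and is stable under linear combinations, products, maxima and minima. Its elements are quasi-continuous. An inequality between two of them that holds a.e.\ holds everywhere.

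\begin{lemma}\label{ibp}
Let $0\leq g\in\cQ_c(U)$, and let $a,b$ be psh on $U$ with $|a|,|b|\leq M$. There is a constant $C=C(g,U,M)$ such that
\begin{align}
\Big|\int g\,(\MA(a)-\MA(b))\Big|&\leq C\sup_U|a-b|,\label{ibp1}\\
\int g\,(a-b)(\MA(a)-\MA(b))&\leq C\sup_U|a-b|^2.\label{ibp2}
\end{align}
\end{lemma}
\begin{proof}
Put $v=a-b$ and $S=\frac1{n!}\sum_{j=0}^{n-1}(dd^ca)^j\wedge(dd^cb)^{n-1-j}$. Then $\MA(a)-\MA(b)=dd^cv\wedge S$ and $v\,dd^cv\wedge S\leq\frac12dd^c(v^2)\wedge S$. Also $\int g\,dd^cf\wedge S=\int f\,dd^cg\wedge S$ for $f\in\cQ$. The last two facts follow from the smooth case by a partition of unity, convolution and monotone convergence. Take $f=v$ and $f=v^2$, and bound the total variation of $dd^cg\wedge S$ by the Chern--Levine--Nirenberg inequality.
\end{proof}

For locally bounded psh functions that agree outside a compact set, the same integration by parts gives the standard properties of \eqref{energy} (see \cite{BB10}):
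\begin{gather}
E(a,b)+E(b,c)=E(a,c),\label{cocycle}\\
\int(a-b)\MA(a)\leq E(a,b)\leq\int(a-b)\MA(b).\label{concave}
\end{gather}
They also hold for bounded psh metrics on an ample line bundle over a compact manifold.

The next lemma allows us to perturb unbounded psh functions.

\begin{lemma}\label{glue}
Let $\psi$ be psh near the closure of a ball $U\subset\C^n$. Let $v\geq0$ vanish on $\{\psi<1-c\}$, and suppose that $\max(\psi,-c)+v$ is psh on $U$. Then $\psi+v$ is psh on $U$.
\end{lemma}
\begin{proof}
Take smooth psh functions $\psi_j\downarrow\psi$ on $U$. The function $\max(\psi_j,\psi+v)$ equals $\psi_j$ on the open set $\{\psi_j<1-c\}$. It equals $\max(\psi_j,\max(\psi,-c)+v)$ on the open set $\{\psi_j>-c\}$. So it is psh, and it decreases to $\psi+v$.
\end{proof}

From now on, $\Omega$ is a connected open subset of a Stein manifold of dimension $n\geq1$. A \emph{weight} is a locally bounded Borel function $\phi:\Omega\to\mathbb{R}$.

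Let $X$ be the envelope of holomorphy of $\Omega$. By Rossi's theorem \cite{Ros63}, it is a connected Stein manifold that contains $\Omega$ as an open subset, and every holomorphic function on $\Omega$ extends to it. If $\Omega$ is Stein, for example a pseudoconvex domain in $\C^n$, then $X=\Omega$. For the facts on Stein manifolds used below, see \cite{Hor90,For17}.

The canonical bundle of $X$ is a direct summand of a trivial bundle, so holomorphic $n$-forms also extend from $\Omega$ to $X$. The trivial bundle induces a Hermitian norm $|\cdot|_0$ on $n$-forms such that $\log|f|_0$ is psh for holomorphic $f\neq0$. By the open mapping theorem, for each compact $L\subset X$ there are a compact $L'\subset\Omega$ and a constant $C$ with
\begin{equation}\label{omt}
\sup_L|f|_0\leq C\sup_{L'}|f|_0
\end{equation}
for all holomorphic $n$-forms $f$. The same holds for functions, and taking powers shows that $L$ lies in the holomorphic hull of a compact $L'\subset\Omega$. Holomorphic and psh hulls agree in $X$, so $\sup_L\psi\leq\sup_{L'}\psi$ for all $\psi\in PSH(X)$.

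\begin{definition}
The envelope of a weight $\phi$ is the function on $X$ given by
\[
P\phi=\sup\{\psi\in PSH(X):\psi\leq\phi\text{ a.e.\ on }\Omega\}.
\]
If there is no such $\psi$, then $P\phi\equiv-\infty$.
\end{definition}

The family in the definition is locally uniformly bounded above on $\Omega$ by the submean value inequality, and hence on $X$. If it is nonempty, Choquet's lemma shows that $(P\phi)^*$ belongs to it. Thus $P\phi$ is its largest element.

The operator $P$ is increasing and concave, and it commutes with adding constants. Suppose $P\phi\not\equiv-\infty$, and let $u$ be a test function. At each point where $P\phi$ is finite, $\psi_t=P(\phi+tu)$ is then concave in $t$, and
\begin{equation}\label{lip}
|\psi_s-\psi_t|\leq|s-t|\sup|u|.
\end{equation}
We write $\dot\psi_t$ for the right derivative in $t$.

\section{Weighted Bergman Space}
In a chart we identify an $(n,0)$-form $f\,dz_1\wedge\dots\wedge dz_n$ with its coefficient $f$. The measure $|f|^2d\lambda$ does not depend on the chart. For $k\in\mathbb{N}$, let $H(k\phi)$ be the Hilbert space of holomorphic $n$-forms on $\Omega$ with
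\[
\|f\|_{k\phi}^2=\int_\Omega|f|^2e^{-k\phi}d\lambda<\infty .
\]
For $\Omega\subset\C^n$ this is the usual weighted Bergman space. Its dimension may be zero, finite or infinite. Its kernel satisfies $K_{k\phi}(z,z)=\sup\{|f(z)|^2:\|f\|_{k\phi}\leq1\}$, and the normalized \emph{Bergman measure} is the Radon measure
\[
\beta_k^\phi=k^{-n}K_{k\phi}(z,z)e^{-k\phi(z)}d\lambda(z).
\]
The goal of this section is to find its limit. We begin with a bound on the exponential scale.

\begin{lemma}\label{hartogs}
Let $L$ be a compact subset of a chart of $\Omega$. Let $h$ be a continuous function on $L$ with $h\geq P\phi$, and let $\eta>0$. For all large $k$,
\[
|f|^2\leq e^{k(h+\eta)}\|f\|_{k\phi}^2\quad\text{on }L,\qquad f\in H(k\phi).
\]
\end{lemma}
\begin{proof}
Suppose the inequality fails for unit vectors $f_k$ along a subsequence. Extend them to $X$. By the submean value inequality and \eqref{omt}, the psh functions $a_k=k^{-1}\log|f_k|_0^2$ are locally uniformly bounded above on $X$. We have $\sup_L(a_k-h)\geq\eta-o(1)$, so a subsequence converges in $L^1_{\rm loc}(X)$ to a psh function $a$.

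For $\varepsilon>0$, the part of $\{a_k>\phi+\varepsilon\}$ in a fixed compact subset of $\Omega$ has volume $O(e^{-k\varepsilon})$. Hence $a\leq\phi$ a.e.\ on $\Omega$, and $a\leq P\phi$. Hartogs' lemma gives $\limsup_k\sup_L(a_k-h)\leq\sup_L(a-h)\leq0$, a contradiction.
\end{proof}

By a \emph{coordinate ball} $B$ we mean the unit ball of a chart of $X$ that contains its closure. We write $B'$ for the concentric ball of radius $1/2$. The following lemma produces global holomorphic forms without any strict positivity.

\begin{lemma}\label{dbar}
Let $\psi\in PSH(X)$, and let $v:X\to[0,1]$ be such that $\psi+v$ is psh. Assume that $v$ vanishes outside a compact subset of a coordinate ball $B$, and also on $\{\psi<-c\}$ for some $c$. Let $\zeta\in C^\infty(\mathbb{R})$ vanish near $0$, let $p$ be a polynomial, regarded as an $n$-form on $B$, and let $k\geq2$. Then there is a holomorphic $n$-form $F$ on $X$ with
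\begin{equation}\label{dbarest}
\int_X|F-\zeta(v)p|^2e^{-k\psi}d\lambda\leq2\int_B\zeta'(v)^2|p|^2e^{-k\psi}d\lambda .
\end{equation}
\end{lemma}
\begin{proof}
First suppose that $\psi$ and $v$ are smooth. The weight $\Phi=k\psi+v^2$ satisfies
\[
i\partial\bar\partial\Phi=(k-2v)\,i\partial\bar\partial\psi+2v\,i\partial\bar\partial(\psi+v)+2i\partial v\wedge\bar\partial v\geq2i\partial v\wedge\bar\partial v .
\]
We use the H\"ormander--Demailly estimate for semipositive weights \cite{Dem82}. On a Stein manifold, let $\gamma\wedge f$ be $\bar\partial$-closed, where $f$ has type $(n,0)$, $\gamma$ has type $(0,1)$ and $i\bar\gamma\wedge\gamma\leq G\,i\partial\bar\partial\Phi$. Then $\bar\partial\sigma=\gamma\wedge f$ has a solution with $\int|\sigma|^2e^{-\Phi}d\lambda\leq\int G|f|^2e^{-\Phi}d\lambda$, provided the last integral is finite. Apply this to $\bar\partial(\zeta(v)p)$ with $G=\zeta'(v)^2/2$. Since $0\leq v^2\leq1$ and $e/2<2$, the form $F=\zeta(v)p-\sigma$ satisfies \eqref{dbarest}.

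In general, embed $X$ in $\C^N$ and take a holomorphic retraction $r$ of a neighborhood onto $X$. Exhaust $X$ by Stein open sets $X_j$ with $B\Subset X_j\Subset X$. Let $\psi_j$ and $v_j$ be the restrictions to $X_j$ of the convolutions of $\psi\circ r$ and $v\circ r$ with a radial mollifier of radius $\varepsilon_j$. If $\varepsilon_j\downarrow0$ fast enough, they are well defined and the $v_j$ are supported in a fixed compact subset of $B$. The functions $\psi_j$ and $\psi_j+v_j$ are smooth and psh, and they decrease to $\psi$ and $\psi+v$. Also $0\leq v_j\leq1$ and $v_j\to v$ a.e.

We claim that $\psi_j$ is bounded below on $\{v_j>0\}$, uniformly in large $j$. Let $M$ be an upper bound for $\psi\circ r$ near $\overline B$ in $\C^N$. If $v_j(x)>0$, there is a point $y$ with $|y-x|<\varepsilon_j$ and $\psi(r(y))\geq-c$. The mean of the nonnegative superharmonic function $M-\psi\circ r$ over the ball of radius $2\varepsilon_j$ about $y$ is at most $M+c$. This ball contains the ball of radius $\varepsilon_j$ about $x$. Hence $M-\psi_j(x)\leq C(M+c)$, with $C$ depending only on the mollifier, and the claim follows.

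The smooth case gives forms $F_j$ on $X_j$ that satisfy \eqref{dbarest} for $\psi_j$ and $v_j$. By the claim and dominated convergence, the right-hand sides converge to that of \eqref{dbarest}. The $F_j$ are therefore bounded in $L^2_{\rm loc}$, and a subsequence converges locally uniformly to a holomorphic form $F$. Fatou's lemma gives \eqref{dbarest}.
\end{proof}

We now turn to polynomials. Fix an integer $A\geq1$, and let $\cL$ be the class of psh functions $w$ on $\C^n$ such that $w-A\log(1+|z|^2)$ is bounded. These are the bounded psh metrics on $\mathcal{O}(A)\to\mathbb{P}^n$. For $w\in\cL$, the Bergman space of $\C^n$ with weight $e^{-kw}$ is the space
\[
V_k=H^0(\mathbb{P}^n,K_{\mathbb{P}^n}\otimes\mathcal{O}(kA))
\]
of polynomials of degree at most $kA-n-1$. Note that $\dim V_k\leq A^nk^n$. We need the following special case of the quantization of the energy. It is due to \cite{BB10} for continuous metrics and to \cite{BF14} for metrics of finite energy; see also \cite{DLR20}.

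\begin{theorem}[\cite{BF14}]\label{bf}
Let $a,b\in\cL$. Let $e^{-k\nu_j}$, $1\leq j\leq\dim V_k$, be the eigenvalues of the Hermitian form $\|\cdot\|^2_{ka}$ with respect to $\|\cdot\|^2_{kb}$ on $V_k$. Then $k^{-n}\sum_j\nu_j\to E(a,b)$ as $k\to\infty$.
\end{theorem}

\begin{lemma}\label{model}
Let $w\in\cL$ and $g\in\cQ_c(\C^n)$ with $0\leq g\leq1$, and put $m=\int g\MA(w)$. For every $\varepsilon>0$ there are $\delta>0$, a continuous $h\in\cL$ with $h\geq w$, and a function $v$ with $0\leq v\leq g$ and $w+v\in\cL$, such that the following hold for large $k$.
\begin{enumerate}
\item[(a)] Every subspace of $V_k$ on which $\int_{\{g=1\}}|p|^2e^{-kw}d\lambda\geq e^{-k\delta}\|p\|_{kh}^2$ has dimension at most $(m+\varepsilon)k^n$.
\item[(b)] There is a subspace of $V_k$ of dimension at least $(m-\varepsilon)k^n$ on which $\|p\|^2_{k(w+v)}\leq e^{-k\delta}\|p\|_{kh}^2$.
\end{enumerate}
In particular, $v\not\equiv0$ if $\varepsilon<m$.
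\end{lemma}
\begin{proof}
We start with the argument for the differentiability of the equilibrium energy \cite{BB10,LN15}. For $|t|\leq1$, let $w_t$ be the largest psh function on $\C^n$ below $w+tg$. Then $|w_t-w|\leq|t|$, so $w_t\in\cL$. The obstacle is quasi-continuous, so $\MA(w_t)$ is carried by $\{w_t=w+tg\}$; see \cite{GLZ19} and \cite[Section 2]{GL21}. By \eqref{concave},
\[
t\int g\MA(w_t)\leq E(w_t,w)\leq tm .
\]
Hence $|E(w_t,w)-tm|\leq Ct^2$ by \eqref{ibp1}.

Fix a small $t>0$, and put $\delta=t^2$ and $v=w_t-w$. Then $0\leq v\leq tg$. The convolutions of $w$ lie in $\cL$ and decrease to $w$. By \eqref{concave} we can choose one of them, $h$, with $0\leq E(h,w)\leq t^2$.

For (a), apply Theorem \ref{bf} to $(a,b)=(h,w_{-t})$. All the $\nu_j$ are nonnegative. Since $w_{-t}\leq w-t$ on $\{g=1\}$, we have $\|p\|^2_{kw_{-t}}\geq e^{k(t-t^2)}\|p\|^2_{kh}$ on the given subspace. If its dimension is $d$, the min-max principle gives
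\[
(t-t^2)\,d\leq\sum_j\nu_j\leq k^n\big(tm+(C+1)t^2+o(1)\big).
\]

For (b), take $(a,b)=(w_t,h)$. Now all the $\nu_j$ are at most $t$. If exactly $d$ of them are at least $t^2$, then
\[
td+t^2A^nk^n\geq\sum_j\nu_j\geq k^n\big(tm-(C+1)t^2-o(1)\big).
\]
Take the span of the corresponding $d$ eigenvectors. Both (a) and (b) follow if $t$ is small enough. The last assertion follows from (b), because $\|p\|_{kw}\geq\|p\|_{kh}$.
\end{proof}

To use this lemma on $X$, let $B$ be a coordinate ball, let $\psi$ be psh on $X$ or identically $-\infty$, and let $c\in\mathbb{R}$. Put $M=2+\sup_{\overline B}\max(\psi,-c)$, and choose $A$ with $M-A\log4\leq-c$. Define
\begin{equation}\label{local}
w=\begin{cases}\max(\psi,\,-c,\,M+A\log|z|^2)&\text{on }B,\\ M+A\log|z|^2&\text{on }\C^n\setminus B.\end{cases}
\end{equation}
Then $w\in\cL$, and $w=\max(\psi,-c)$ on $B'$.

\begin{proposition}\label{bounds}
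Let $\psi=P\phi$, and let $B\Subset\Omega$ be a coordinate ball on which $\phi\geq-c$. Let $g\in\cQ_c(B')$ with $0\leq g\leq1$. Then
\begin{equation}\label{upper}
\limsup_{k\to\infty}\beta_k^\phi(\{g=1\})\leq\int g\MA(\max(\psi,-c)).
\end{equation}
If $g$ vanishes on $\{\psi<1-c\}$, then also
\begin{equation}\label{lower}
\liminf_{k\to\infty}\beta_k^\phi(\{g>0\})\geq\int g\MA(\psi).
\end{equation}
\end{proposition}
\begin{proof}
Take $w$ from \eqref{local}. Fix $\varepsilon>0$ and take $m,\delta,h,v$ from Lemma \ref{model}. In each of the two assertions the right-hand side equals $m$. Throughout, $k$ is large.

\emph{Upper bound.} For $f\in H(k\phi)$, let $\tau f\in V_k$ be its Taylor polynomial of degree $kA-n-1$ at the center of $B$. Suppose $\|f\|_{k\phi}=1$. Lemma \ref{hartogs} gives $\sup_B|f|^2\leq e^{k(M-1)}$. The homogeneous part of $f$ of degree $d$ is bounded by $|z|^d\sup_B|f|$ on $\C^n$. Together with the Schwarz lemma, this yields
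\[
|f-\tau f|\leq(1+kA)|z|^{kA-n}\sup_B|f|\quad\text{on }B,\qquad|\tau f|\leq kA|z|^{kA-n-1}\sup_B|f|\quad\text{off }B.
\]
Using $w\geq-c\geq M-A\log4$ on $B'$ and $w\geq M+A\log|z|^2$ elsewhere, we get
\begin{equation}\label{taylor}
|f-\tau f|^2e^{-kw}\leq e^{-k/2}\quad\text{on }B,\qquad|\tau f|^2e^{-kw}\leq e^{-k/2}|z|^{-2n-2}\quad\text{off }B.
\end{equation}
Since $h\geq w\geq\psi$ on $\overline B$, Lemma \ref{hartogs} also gives $|f|^2e^{-kh}\leq e^{k\delta/4}$ on $B$. Therefore
\begin{equation}\label{taunorm}
\|\tau f\|^2_{kh}\leq e^{k\delta/2}\|f\|^2_{k\phi},\qquad f\in H(k\phi).
\end{equation}

Let $S=\{g=1\}$, and define $R,R':H(k\phi)\to L^2(S,e^{-k\phi}d\lambda)$ by $Rf=f|_S$ and $R'f=(\tau f)|_S$. Then $\|R\|\leq1$, and the Hilbert--Schmidt norm satisfies $\|R\|_{HS}^2=k^n\beta_k^\phi(S)$. We have $w\leq\phi$ a.e.\ on $S$, so \eqref{taylor} gives
\[
\|R-R'\|_{HS}^2=\int_S\sup_{\|f\|_{k\phi}\leq1}|f-\tau f|^2e^{-k\phi}d\lambda\leq e^{-k/2}\lambda(B).
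\]
Let $W$ be the span of the eigenvectors of $R'^*R'$ with eigenvalue at least $e^{-k\delta/2}$. For $f\in W$, \eqref{taunorm} gives
\[
\int_S|\tau f|^2e^{-kw}d\lambda\geq\|R'f\|^2\geq e^{-k\delta/2}\|f\|^2_{k\phi}\geq e^{-k\delta}\|\tau f\|_{kh}^2 .
\]
So $\tau$ is injective on $W$, and $\dim W\leq(m+\varepsilon)k^n$ by Lemma \ref{model}(a). The operator $R'$ has norm at most $1+o(1)$ and rank at most $A^nk^n$. Hence
\[
\|R'\|_{HS}^2\leq(1+o(1))(m+\varepsilon)k^n+e^{-k\delta/2}A^nk^n .
\]
This proves \eqref{upper}.

\emph{Lower bound.} We may assume $\psi\not\equiv-\infty$. Extend $v$ by zero from $B'$ to $X$. By Lemma \ref{glue}, $\psi+v$ is psh on $X$. Note that $w=\psi$ on $\{v>0\}$. Choose a smooth $\zeta:\mathbb{R}\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\delta/2,\infty)$.

Let $W_k$ be the subspace from Lemma \ref{model}(b). For $p\in W_k$, let $F_p$ be the orthogonal projection of $\zeta(v)p$ onto the holomorphic forms in $L^2(X,e^{-k\psi})$. It depends linearly on $p$. Its restriction to $\Omega$ lies in $H(k\phi)$, because $\psi\leq\phi$ a.e.

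Suppose $\|p\|_{kh}=1$. Integrating in $\C^n$, we have
\begin{equation}\label{small}
\int_{\{v\leq\delta/2\}}|p|^2e^{-kw}d\lambda\leq e^{k\delta/2}\|p\|^2_{k(w+v)}\leq e^{-k\delta/2}.
\end{equation}
Lemma \ref{dbar} then gives, with $C$ independent of $k$ and $p$,
\begin{equation}\label{error}
\int_X|F_p-\zeta(v)p|^2e^{-k\psi}d\lambda\leq Ce^{-k\delta/2}.
\end{equation}
We have $h\geq w$ on $\C^n$ and $h\geq\psi$ on $B'$. So \eqref{small} and \eqref{error} show that $\|1_{B'}F_p-p\|_{kh}\to0$ uniformly in $p$. With Lemma \ref{hartogs} we obtain
\[
\frac12\leq\int_{B'}|F_p|^2e^{-kh}d\lambda\leq\lambda(B')e^{k\delta/4}\|F_p\|^2_{k\phi}.
\]
In particular $p\mapsto F_p$ is injective. Since $\zeta(v)=0$ on $\{g=0\}$, the last inequality and \eqref{error} give
\[
\int_{\Omega\cap\{g=0\}}|F_p|^2e^{-k\phi}d\lambda\leq Ce^{-k\delta/2}\leq C'e^{-k\delta/4}\|F_p\|^2_{k\phi}.
\]
Sum over an orthonormal basis of $\{F_p:p\in W_k\}\subset H(k\phi)$. We get $k^n\beta_k^\phi(\{g>0\})\geq(1-o(1))\dim W_k$, which proves \eqref{lower}.
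\end{proof}

\begin{theorem}\label{conv}
Let $\phi$ be a weight on a domain $\Omega$ in a Stein manifold, and let $\psi=P\phi$.
\begin{enumerate}
\item[(i)] For compact $L\subset\Omega$ and $\eta>0$, the sequence $\beta_k^\phi(L)$ is bounded and $\beta_k^\phi(L\cap\{\phi>\psi+\eta\})\to0$.
\item[(ii)] The measure $\MA(\psi)$ is locally finite on $\Omega$, and $\int g\,d\beta_k^\phi\to\int g\MA(\psi)$ for every $g$ in $\cQ_c(\Omega)$ or $C_c(\Omega)$.
\item[(iii)] If $\phi\geq c_0$ on an open set $U\subset\Omega$, then $\MA(\psi)$ has no mass on $U\cap\{\psi<c_0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The statements are local, so we work in $B'$ for a coordinate ball $B\Subset\Omega$. Choose $c$ with $\phi\geq3-c$ on $B$, and put $\psi^c=\max(\psi,-c)$.

(i) We may assume $L\subset B'$ and $\eta\leq1$. Take $\chi\in C_c^\infty(B')$ with $1_L\leq\chi\leq1$. Boundedness follows from \eqref{upper} with $g=\chi$. Let $h_j\downarrow\psi^c$ be smooth functions on $B'$. For each $j$, Lemma \ref{hartogs} gives $\beta_k^\phi(L\cap\{\phi>h_j+\eta/2\})\to0$. By \eqref{upper},
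\[
\limsup_k\beta_k^\phi(L\cap\{h_j\geq\psi^c+\eta/2\})\leq\int\min\big(\chi,2(h_j-\psi^c)/\eta\big)\MA(\psi^c),
\]
and the right-hand side tends to $0$ as $j\to\infty$. In $B$, the sets $\{\phi>\psi+\eta\}$ and $\{\phi>\psi^c+\eta\}$ coincide. This proves (i).

(ii) It is enough to treat $g\in\cQ_c(B')$ with $0\leq g\leq1$. Continuous functions then follow by uniform approximation. Put $\theta=\min(1,(\psi+c-1)_+)\in\cQ$ and $G=g\theta$. At points of $B$ where $\theta<1$ we have $\phi>\psi+1$, so $\int(g-G)d\beta_k^\phi\to0$ by (i).

Let $s>0$ and $l>1/s$. Apply \eqref{lower} to $\min(1,l(G-s)_+)$ and \eqref{upper} to $\min(1,(1+l(G-s))_+)$. Both functions vanish where $G=0$, in particular on $\{\psi\leq1-c\}$. Letting $l\to\infty$, we find
\begin{align*}
\MA(\psi)(\{G>s\})&\leq\liminf_k\beta_k^\phi(\{G>s\})\\
&\leq\limsup_k\beta_k^\phi(\{G\geq s\})\leq\MA(\psi)(\{G\geq s\}).
\end{align*}
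The two ends agree for all but countably many $s$. Integrating over $s\in(0,1)$ gives
\[
\lim_k\int g\,d\beta_k^\phi=\int g\theta\MA(\psi).
\]
The left-hand side is finite and independent of $c$. As $c\to\infty$, $\theta$ increases to $1$ on $\{\psi>-\infty\}$. This proves (ii).

(iii) Let $0\leq\chi\in C_c^\infty(U)$ and $\eta>0$. The function $\chi\min(1,(c_0-\eta-\psi)_+)$ belongs to $\cQ_c(\Omega)$ and vanishes outside $\{\phi>\psi+\eta\}$. By (i) and (ii), its integral against $\MA(\psi)$ is zero.
\end{proof}

\section{Main Result}

\begin{definition}\label{dpp}
For a weight $\phi$ on $\Omega$, let $\Lambda_k$ be the DPP of $H(k\phi)$. In charts, its correlation measures are $\det[K_{k\phi}(z_i,z_j)]\prod_le^{-k\phi(z_l)}d\lambda(z_l)$.
\end{definition}

Here forms are identified with functions by a measurable unit frame of the canonical bundle. This is the process of \cite{Eum24} when $\Omega\subset\C^n$, and that of \cite{Eum26} when $\Omega$ is a Stein manifold.

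\begin{definition}\label{defE}
Let $u$ be a test function and $\psi_t=P(\phi+tu)$. We set
\[
\cE_\phi(u)=\int_0^1dt\int_{\supp u}\dot\psi_t\MA(\psi_t),
\]
with $\cE_\phi(u)=0$ if $P\phi\equiv-\infty$.
\end{definition}

The proof below shows that the inner integral agrees for almost every $t\in[0,1]$ with a bounded monotone function. So the definition makes sense.

\begin{theorem}\label{main}
Let $\Omega$ be a domain in a Stein manifold of dimension $n$, and let $\phi$ be a locally bounded Borel function on $\Omega$. For every bounded Borel function $u$ with compact support in $\Omega$,
\begin{equation}\label{limit}
\lim_{k\to\infty}\frac{1}{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]=-\cE_\phi(u).
\end{equation}
If $u$ is continuous, then
\begin{equation}\label{contformula}
\cE_\phi(u)=\int_0^1dt\int_\Omega u\MA(P(\phi+tu)),
\end{equation}
and the inner integral is continuous in $t\in\mathbb{R}$.
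\end{theorem}
\begin{proof}
Put $\phi_t=\phi+tu$ and $F_k(t)=-k^{-n-1}\log\mathbb{E}[e^{-kt\langle u,\Lambda_k\rangle}]$. The function $F_k$ is concave by H\"older's inequality, and $F_k(0)=0$. By \eqref{deriv},
\begin{equation}\label{Fprime}
F_k'(t)=\int u\,d\beta_k^{\phi_t}.
\end{equation}
By Theorem \ref{conv}(i), the sequences $F_k'(-1)$ and $F_k'(2)$ are bounded. So the $F_k'$ are uniformly bounded on $[-1,2]$. If $P\phi\equiv-\infty$, then every $\psi_t$ is identically $-\infty$, and $F_k'(t)\to0$ by Theorem \ref{conv}(i). The theorem follows in this case, so assume $P\phi\not\equiv-\infty$.

We first replace the $\psi_t$ by locally bounded functions. Take $\chi\in C_c^\infty(\Omega)$ with $1_{\supp u}\leq\chi\leq1$, and an open set $U$ with $\supp\chi\subset U\Subset\Omega$. Let $N=\sup|u|$, and choose $c_0$ with $\phi_t\geq c_0$ on $U$ for all $t\in[-1,2]$. For such $t$, put
\[
w_t=\max(\psi_t,\,c_0-4N-1),\qquad\theta=\min\big(1,(\psi_0-c_0+2N+1)_+\big).
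\]
By \eqref{lip}, $\theta=1$ on $\{\psi_t\geq c_0\}$, and $\psi_t>c_0-4N-1$ on $\{\theta>0\}$. Thus Theorem \ref{conv}(iii) gives
\begin{equation}\label{trunc}
\chi\MA(\psi_t)=\chi\theta\MA(w_t),\qquad w_t=\psi_t\ \text{ on }\{\theta>0\}.
\end{equation}

Let $s,t\in[-1,2]$. Since $w_s\leq\phi_s$ a.e.\ on $U$,
\[
(s-t)u=\chi(\phi_s-\phi_t)\geq\chi(w_s-w_t)-\chi(\phi_t-w_t)\quad\text{a.e.}
\]
Integrate this against $\beta_k^{\phi_t}$. The function $\phi_t-w_t$ is bounded on $U$, and $0\leq\phi_t-w_t\leq\phi_t-\psi_t$ a.e.\ there. So the integral of the last term tends to $0$ by Theorem \ref{conv}(i). The function $\chi(w_s-w_t)$ belongs to $\cQ_c(\Omega)$. By Theorem \ref{conv}(ii) and \eqref{trunc},
\begin{equation}\label{key}
\liminf_{k\to\infty}\,(s-t)F_k'(t)\geq\int\chi(\psi_s-\psi_t)\MA(\psi_t).
\end{equation}

Every subsequence of $(F_k)$ has a further subsequence that converges uniformly on $[-1,2]$ to a concave function $F$. Let $J\subset(-1,2)$ be the set where $F$ is differentiable. Along that subsequence, $F_k'\to F'$ on $J$. Let $t<s$ be in $J$, and put $q=(\psi_s-\psi_t)/(s-t)$. Apply \eqref{key} as it stands and with $s$ and $t$ exchanged. Between the two, use \eqref{ibp2} with $g=\chi\theta$, $a=w_s$ and $b=w_t$. This gives
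\[
F'(s)\leq\int\chi q\MA(\psi_s)\leq\int\chi q\MA(\psi_t)+C(s-t)\leq F'(t)+C(s-t).
\]
As $s\downarrow t$ in $J$, we have $F'(s)\to F'(t)$, and $q\to\dot\psi_t$ boundedly. Hence $F'(t)=\int\chi\dot\psi_t\MA(\psi_t)$. Neither $F$ nor $J$ depends on $\chi$, so we may let $\chi$ decrease to $1_{\supp u}$:
\[
F'(t)=\int_{\supp u}\dot\psi_t\MA(\psi_t),\qquad t\in J.
\]
Therefore $F(1)=\cE_\phi(u)$ for every subsequential limit $F$. This proves \eqref{limit}.

If $u$ is continuous, \eqref{contformula} follows from \eqref{Fprime}, Theorem \ref{conv}(ii) and dominated convergence. By \eqref{trunc}, \eqref{ibp1} and \eqref{lip}, the measures $\chi\MA(\psi_t)$ depend weakly continuously on $t\in[-1,2]$. Rescaling $u$ gives the last assertion for all $t$.
\end{proof}

Passing to the limit in \eqref{mult}, we also obtain
\begin{equation}\label{Ecocycle}
\cE_\phi(u+u')=\cE_\phi(u)+\cE_{\phi+u}(u').
\end{equation}

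We next compare $\cE_\phi$ with the energy \eqref{energy}. Recall that $X$ is \emph{hyperconvex} if it carries a continuous negative psh function $\rho$ that tends to $0$ at infinity. Bounded pseudoconvex domains with Lipschitz boundary are examples \cite{Dem87}.

\begin{theorem}\label{closed}
In the setting of Theorem \ref{main}, suppose that $P\phi$ is locally bounded on $X$ and that one of the following holds.
\begin{enumerate}
\item[(a)] The functions $P(\phi+tu)$, $0\leq t\leq1$, agree outside a fixed compact subset of $X$.
\item[(b)] $X$ is hyperconvex.
\item[(c)] $P\phi$ tends to $+\infty$ at infinity in $X$.
\end{enumerate}
Then $\cE_\phi(u)=E(P(\phi+u),P\phi)$, where the integrals in \eqref{energy} are taken over $X$ and converge absolutely.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof. We claim that $\psi_s\leq\psi_t$ holds $\MA(\psi_t)$-a.e.\ on $X\setminus\supp u$. Otherwise there are a coordinate ball $B$ disjoint from $\supp u$ and $g\in\cQ_c(B')$ with
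\[
0\leq g\leq\min(1,(\psi_s-\psi_t)_+),\qquad\int g\MA(\psi_t)>0 .
\]
Apply Lemma \ref{model} to the function \eqref{local} built from $\psi_t$, with $c$ large. It gives $v\not\equiv0$ with $0\leq v\leq g$ and $\psi_t+v\in PSH(X)$. Almost everywhere on $B\cap\Omega$ we have $\psi_t+v\leq\max(\psi_s,\psi_t)\leq\phi=\phi_t$. This contradicts the definition of $\psi_t$, and the claim follows.

By the claim and \eqref{key},
\[
\int_X(\psi_s-\psi_t)\MA(\psi_t)\leq\liminf_k\,(s-t)F_k'(t).
\]
In case (a), \eqref{concave} now gives $E(\psi_s,\psi_t)\leq\liminf_k(s-t)F_k'(t)$ for $s,t\in[0,1]$. Sum over consecutive points of $\{0,1/l,\dots,1\}$, once in each direction, and use \eqref{cocycle}. The $F_k'$ are monotone and uniformly bounded, so their Riemann sums differ from $F_k(1)$ by $O(1/l)$. Hence
\[
E(\psi_1,\psi_0)\leq\cE_\phi(u)+O(1/l),\qquad-E(\psi_1,\psi_0)\leq-\cE_\phi(u)+O(1/l).
\]
This proves case (a).

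For the other cases we extend \eqref{cocycle} and \eqref{concave}. Let $\mathcal{C}$ be the class of psh functions $a$ on $X$ such that $a-P\phi$ is bounded and, in case (b), tends to $0$ at infinity. It contains $P(\phi+u')$ for every test function $u'$. Indeed, in case (b) we have $|u'|\leq-C\rho$ for some $C$, and hence $|P(\phi+u')-P\phi|\leq-C\rho$.

For $a\in\mathcal{C}$ and $0<\varepsilon<1$, put $a^\varepsilon=a-\varepsilon$ in case (b) and $a^\varepsilon=(1-\varepsilon)a$ in case (c). In case (c) we first add a common constant to make the finitely many functions under consideration positive. Then $a^\varepsilon$ increases to $a$ locally uniformly as $\varepsilon\downarrow0$. For any $b\in\mathcal{C}$, we have $a^\varepsilon<b$ outside a compact set.

Let $b\leq a$ be in $\mathcal{C}$. By plurifine locality, the $j$th integral in $E(\max(a^\varepsilon,b),b)$ equals
\[
\int_X(a^\varepsilon-b)_+(dd^ca^\varepsilon)^j\wedge(dd^cb)^{n-j}.
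\]
It increases to the $j$th integral in $E(a,b)$. So \eqref{concave} holds for $b\leq a$, with values in $[0,\infty]$.

Now let $c\leq b\leq a$ be in $\mathcal{C}$ and $\varepsilon<\delta$. Put $b_\varepsilon=\max(b^\varepsilon,c)$ and $a_{\delta,\varepsilon}=\max(a^\delta,b_\varepsilon)$. Both equal $c$ outside a compact set, so
\[
E(a_{\delta,\varepsilon},c)=E(a_{\delta,\varepsilon},b_\varepsilon)+E(b_\varepsilon,c).
\]
Since $\max(a^\delta,c)\leq a_{\delta,\varepsilon}\leq\max(a^\varepsilon,c)$, the left-hand side lies between $E(\max(a^\delta,c),c)$ and $E(a,c)$. For fixed $\delta$, the differences $a_{\delta,\varepsilon}-b_\varepsilon$ are supported in a fixed compact set. So $E(a_{\delta,\varepsilon},b_\varepsilon)\to E(\max(a^\delta,b),b)$ as $\varepsilon\to0$, by locally uniform convergence. Letting $\varepsilon\to0$ and then $\delta\to0$ proves \eqref{cocycle} for $c\leq b\leq a$.

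If $u\geq0$, then $\psi_t$ increases with $t$, and the argument of case (a) now applies. In general, write $u=u_+-u_-$, and put $b=P(\phi-u_-)$ and $a=\max(\psi_0,\psi_1)$. Apply the case just proved to the weight $\phi-u_-$ and the test functions $u_+$, $u_-$ and $|u|$. The last choice shows that $E(a,b)\leq E(P(\phi+u_+),b)<\infty$. The first two, with \eqref{Ecocycle}, give
\[
\cE_\phi(u)=E(\psi_1,b)-E(\psi_0,b)=E(a,\psi_0)-E(a,\psi_1).
\]
By plurifine locality, the finite numbers $E(a,\psi_0)$ and $-E(a,\psi_1)$ are the contributions of $\{\psi_1>\psi_0\}$ and $\{\psi_1<\psi_0\}$ to $E(\psi_1,\psi_0)$. This completes the proof.
\end{proof}

\begin{remark}\label{cases}
Suppose that $\Omega$ is Stein and the weight $\phi$ is psh, so that $P\phi=\phi$. Then (a) holds if $u\geq0$ or if $\phi+u$ is psh. In particular we recover \eqref{old}. The weights of \cite{Eum26} satisfy (c). We do not know whether Theorem \ref{closed} remains true without any of (a)--(c). Theorem \ref{main} does not need them.
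\end{remark}

As in \cite{Ber14,Eum26}, the limit yields a large deviation principle.

\begin{corollary}\label{ldp}
Let $\Omega$ and $\phi$ be as in Theorem \ref{main}. On the space of positive Radon measures on $\Omega$ with the vague topology, the laws of $k^{-n}\Lambda_k$ satisfy a large deviation principle with speed $k^{n+1}$ and good rate function
\[
I(\mu)=\sup_{u\in C_c(\Omega)}\Big(\cE_\phi(u)-\int u\,d\mu\Big).
\]
The only zero of $I$ is $\MA(P\phi)|_\Omega$.
\end{corollary}
\begin{proof}
By \eqref{Ecocycle} and Theorem \ref{main}, the concave function $\cE_\phi$ is finite and Gateaux differentiable on $C_c(\Omega)$. Its differential at $u$ is $\MA(P(\phi+u))|_\Omega$.

Choose $0\leq\chi_j\in C_c(\Omega)$, $j\geq1$, such that the sets $\{\chi_j>0\}$ cover $\Omega$. The numbers $c_j=\sup_kk^{-n-1}\log\mathbb{E}[e^{k\langle\chi_j,\Lambda_k\rangle}]$ are finite by Theorem \ref{main}. For $\alpha>0$, the set
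\[
\Big\{\mu\geq0:\int\chi_j\,d\mu\leq c_j+j+\alpha\ \text{ for all }j\Big\}
\]
is vaguely compact. By Chebyshev's inequality, $k^{-n}\Lambda_k$ lies outside it with probability at most $\sum_je^{-k^{n+1}(j+\alpha)}\leq e^{-k^{n+1}\alpha}$. So the laws are exponentially tight.

We now use the abstract G\"artner--Ellis theorem \cite[Corollary 4.6.14]{DZ98}. It applies to exponentially tight laws on a locally convex Hausdorff space whose limiting cumulant generating function is finite and Gateaux differentiable. It gives the large deviation principle, with the Legendre transform as good rate function. Apply it to the signed Radon measures with the weak topology defined by $C_c(\Omega)$, and restrict to the closed cone of positive measures. Finally, $I(\mu)=0$ exactly when $\mu$ is a supergradient of $\cE_\phi$ at $0$, that is, when $\mu=\MA(P\phi)|_\Omega$.
\end{proof}

Since Theorem \ref{main} allows discontinuous test functions, it also gives hole probabilities with no regularity assumption on the hole.

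\begin{corollary}\label{hole}
Let $\Omega$ and $\phi$ be as in Theorem \ref{main}, and let $D\Subset\Omega$ be a Borel set. For every sufficiently large $T$,
\[
\lim_{k\to\infty}\frac{1}{k^{n+1}}\log\mathbb{P}[\Lambda_k(D)=0]=-\cE_\phi(T1_D).
\]
If $\Omega$ is Stein and $\phi$ is psh, the limit equals $-E(\phi_D,\phi)$, where $\phi_D$ is the largest psh function on $\Omega$ with $\phi_D\leq\phi$ a.e.\ on $\Omega\setminus D$.
\end{corollary}
\begin{proof}
Choose an open set $U$ with $\overline D\subset U\Subset\Omega$, and let $|\phi|\leq M$ near $\overline U$. Use the maximum principle on $U$, and then the submean value inequality on small balls that are centered on $\partial U$ and avoid $D$. This gives
\[
\sup_D|f|_0^2\leq Ce^{kM}\int_{\Omega\setminus D}|f|^2e^{-k\phi}d\lambda
\]
for all holomorphic $n$-forms $f$. Hence $\beta_k^{\phi+t1_D}(D)\leq C'e^{-k(t-2M)}$ for all $t$.

Define $F_k$ with $u=1_D$. Then $\lim_{t\to\infty}F_k(t)=-k^{-n-1}\log\mathbb{P}[\Lambda_k(D)=0]$. By \eqref{Fprime}, this number differs from $F_k(T)$ by at most $C'/k$ when $T\geq2M$. The first assertion now follows from Theorem \ref{main}.

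Similarly, a psh function that lies below $\phi$ a.e.\ on $\Omega\setminus D$ is at most $M$ on $U$. So in the Stein case $P(\phi+T1_D)=\phi_D$ for $T\geq2M$. The second assertion follows from Theorem \ref{closed}(a) and Remark \ref{cases}.
\end{proof}

For example, let $\Omega=\C^n$, $\phi=|z|^2$ and $D=\{|z|<R\}$. Then $\phi_D=\max(|z|^2,R^2)$ and $E(\phi_D,\phi)=R^{2n+2}/((n+1)(n+1)!)$. For $n=1$ this is the classical exponent $R^4/4$ of the Ginibre ensemble.

\begin{remark}
Local boundedness of $\phi$ cannot simply be dropped, even for psh weights. Consider Kiselman's function \cite{Kis84}
\[
\phi=(-\log|z_1|)^{1/2}(|z_2|^2-1)
\]
on the bidisc $\Omega$ of radius $1/2$. It is psh, $e^{-k\phi}$ is integrable for each $k$, and $\MA(\phi)$ has infinite mass near $0$. Removing $\{z_1=0\}$ does not change $H(k\phi)$, and Theorem \ref{conv} applies on the complement. So $\beta_k^\phi(U)\to\infty$ for every neighborhood $U$ of $0$. By Jensen's inequality, the left-hand side of \eqref{limit} is $+\infty$ whenever $u\in C_c(\Omega)$, $u\leq0$ and $u(0)<0$.
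\end{remark}

\begin{thebibliography}{Dem82}

\bibitem[AR17]{AR17} K.~Adhikari and N.~K. Reddy. Hole probabilities for finite and infinite Ginibre ensembles. {\em Int. Math. Res. Not.}, 2017. arXiv:1604.08363.

\bibitem[BB10]{BB10} R.~Berman and S.~Boucksom. Growth of balls of holomorphic sections and energy at equilibrium. {\em Invent. Math.}, 181:337--394, 2010.

\bibitem[BD26]{BD26} Z.~B{\l}ocki and T.~Darvas. Sharp $C^{1,\bar1}$ estimates in K\"ahler quantization and non-pluripolar Radon measures. arXiv:2602.03111, 2026.

\bibitem[Ber09]{Ber09} R.~J. Berman. Bergman kernels and equilibrium measures for line bundles over projective manifolds. {\em Amer. J. Math.}, 131:1485--1524, 2009.

\bibitem[Ber14]{Ber14} R.~J. Berman. Determinantal point processes and fermions on complex manifolds: large deviations and bosonization. {\em Comm. Math. Phys.}, 327:1--47, 2014.

\bibitem[BF14]{BF14} R.~J. Berman and G.~Freixas i Montplet. An arithmetic Hilbert--Samuel theorem for singular hermitian line bundles and cusp forms. {\em Compos. Math.}, 150:1703--1728, 2014.

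\bibitem[BN22]{BN22} O.~F. Bandtlow and S.~Nivoche. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. {\em J. Eur. Math. Soc.}, 24, 2022.

\bibitem[BT82]{BT82} E.~Bedford and B.~A. Taylor. A new capacity for plurisubharmonic functions. {\em Acta Math.}, 149:1--40, 1982.

\bibitem[BT87]{BT87} E.~Bedford and B.~A. Taylor. Fine topology, \v{S}ilov boundary, and $(dd^c)^n$. {\em J. Funct. Anal.}, 72:225--251, 1987.

\bibitem[Dem82]{Dem82} J.-P. Demailly. Estimations $L^2$ pour l'op\'erateur $\bar\partial$ d'un fibr\'e vectoriel holomorphe semi-positif au-dessus d'une vari\'et\'e k\"ahl\'erienne compl\`ete. {\em Ann. Sci. \'Ecole Norm. Sup.}, 15:457--511, 1982.

\bibitem[Dem87]{Dem87} J.-P. Demailly. Mesures de Monge--Amp\`ere et mesures pluriharmoniques. {\em Math. Z.}, 194:519--564, 1987.

\bibitem[DF83]{DF83} H.~Donnelly and C.~Fefferman. $L^2$-cohomology and index theorem for the Bergman metric. {\em Ann. of Math.}, 118:593--618, 1983.

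\bibitem[DLR20]{DLR20} T.~Darvas, C.~H. Lu, and Y.~A. Rubinstein. Quantization in geometric pluripotential theory. {\em Comm. Pure Appl. Math.}, 73:1100--1138, 2020.

\bibitem[DZ98]{DZ98} A.~Dembo and O.~Zeitouni. {\em Large deviations techniques and applications}. Springer, second edition, 1998.

\bibitem[Eum24]{Eum24} K.~Eum. Limiting behavior of determinantal point processes associated with weighted Bergman kernels. arXiv:2404.14793, 2024.

\bibitem[Eum26]{Eum26} K.~Eum. Large deviation principle for determinantal point processes on Stein manifolds. arXiv:2610.17669, 2026.

\bibitem[Fin25]{Fin25} S.~Finski. Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry. arXiv:2502.01554, 2025.

\bibitem[Fin26]{Fin26} S.~Finski. Metric entropy of the space of holomorphic functions. arXiv:2607.18890, 2026.

\bibitem[For17]{For17} F.~Forstneri\v{c}. {\em Stein manifolds and holomorphic mappings}. Springer, second edition, 2017.

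\bibitem[GL21]{GL21} V.~Guedj and C.~H. Lu. Quasi-plurisubharmonic envelopes 2: Bounds on Monge--Amp\`ere volumes. arXiv:2106.04272, 2021.

\bibitem[GLZ19]{GLZ19} V.~Guedj, C.~H. Lu, and A.~Zeriahi. Plurisubharmonic envelopes and supersolutions. {\em J. Differential Geom.}, 113:273--313, 2019.

\bibitem[GZ17]{GZ17} V.~Guedj and A.~Zeriahi. {\em Degenerate complex Monge--Amp\`ere equations}. European Mathematical Society, 2017.

\bibitem[H\"or90]{Hor90} L.~H\"ormander. {\em An introduction to complex analysis in several variables}. North-Holland, third edition, 1990.

\bibitem[Kis84]{Kis84} C.~O. Kiselman. Sur la d\'efinition de l'op\'erateur de Monge--Amp\`ere complexe. In {\em Analyse complexe}, Lecture Notes in Math. 1094, pages 139--150. Springer, 1984.

\bibitem[Lin01]{Lin01} N.~Lindholm. Sampling in weighted $L^p$ spaces of entire functions in $\C^n$ and estimates of the Bergman kernel. {\em J. Funct. Anal.}, 182:390--426, 2001.

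\bibitem[LN15]{LN15} C.~H. Lu and V.-D. Nguyen. Degenerate complex Hessian equations on compact K\"ahler manifolds. {\em Indiana Univ. Math. J.}, 64:1721--1745, 2015.

\bibitem[Mac75]{Mac75} O.~Macchi. The coincidence approach to stochastic point processes. {\em Adv. Appl. Probab.}, 7:83--122, 1975.

\bibitem[Ros63]{Ros63} H.~Rossi. On envelopes of holomorphy. {\em Comm. Pure Appl. Math.}, 16:9--17, 1963.

\bibitem[Sim05]{Sim05} B.~Simon. {\em Trace ideals and their applications}. American Mathematical Society, second edition, 2005.

\bibitem[Sos00]{Sos00} A.~Soshnikov. Determinantal random point fields. {\em Russian Math. Surveys}, 55:923--975, 2000.

\bibitem[ST03]{ST03} T.~Shirai and Y.~Takahashi. Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes. {\em J. Funct. Anal.}, 205:414--463, 2003.

\end{thebibliography}

\end{document}
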